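\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\II{\mathbb{I}}
\def\JJ{\mathbb{J}}
\def\RR{\mathbb{R}}
\def\vt{\vartheta}
\def\la{\langle}
\def\ra{\rangle}
\def\1{\mathbf{1}}
\def\qed{\hfill$\square$}

\begin{document}
\title{On the Maximal Error of Estimator-Processes for a Vector Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multi-step MLE-process for a nonlinear autoregression is asymptotically
efficient at each fixed time. We ask whether it is efficient as a process,
the loss being its largest normalized error after the learning interval. It
is not. We find the exact asymptotic minimax bound over all
estimator-processes. It is the Gumbel limit of the MLE-process shifted by
$\ln H$, where $H<1$ is the value of a control problem which does not depend on
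the model. One additional step attains the bound. For the Fisher norm in any
dimension $d\ge2$ we have $1/2<H\le\sqrt{e/2\pi}$, and a one-line recursion
already does as well as the upper value. For the loss defined by a regular
simplex, $H=(d/(d+1))^d$.
\end{abstract}

\section{Introduction}

We study on-line estimation of a parameter $\vt\in\Theta\subset\RR^d$,
$d\ge2$, from the observations $X^n=(X_0,\ldots,X_n)$ of the time series
\[
X_j=S(\vt,X_{j-1})+\varepsilon_j,\qquad j\ge1 .
\]
Here $X_0$ is fixed and the $\varepsilon_j$ are i.i.d.\ with known density
$g$. Put $\ell_j(\vt)=\ln g(X_j-S(\vt,X_{j-1}))$. Dots denote derivatives in
$\vt$, $\II=\II(\vt)$ is the Fisher information matrix and $\JJ$ is the unit
matrix. Fix a learning interval of length $N=[n^\delta]$, $0<\delta<1$. An
{\it estimator-process} is a sequence $(\vt_k,\ N\le k\le n)$, possibly
depending on $n$, in which $\vt_k$ is a function of $X^k$.

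Kutoyants and Motrunich \cite{KM} construct such processes from a preliminary
estimator $\bar\vt_N$ with the help of Le Cam's step \cite{LC},
\begin{equation}\label{step}
a\longmapsto a+\frac1k\,\II(a)^{-1}\sum_{j=1}^k\dot\ell_j(a).
\end{equation}
They use one step for $\delta>1/2$ and two steps for $\delta>1/4$. In general
we take $m$ steps, where $2^m\delta>1$, and project the intermediate values on
$\Theta$. The result $\vt^\star_k$ is the {\it multi-step MLE-process}. The
efficiency proved in \cite{KM} means that for each fixed $s\in(0,1]$ the
estimator $\vt^\star_{[sn]}$ attains the H\'ajek--Le Cam bound \cite{IH}. The
same definition is used for diffusions in \cite{K17}. It says nothing about the
trajectory as a whole, and our question is whether the trajectory is optimal
too.

To state it, let
\[
\|x\|=\max_{\omega\in\Omega}\la\omega,x\ra .
\]
Here $\Omega$ is either the unit sphere, so that $\|x\|=|x|$, or a finite set
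of unit vectors whose convex hull has the origin as an interior point. This
function is convex and positively homogeneous, and $c|x|\le\|x\|\le|x|$. Let
$\mu$ be the uniform distribution on $\Omega$. The {\it maximal error} of an
estimator-process is
\[
D_n=\max_{N\le k\le n}\sqrt k\,\big\|\II(\vt)^{1/2}(\vt-\vt_k)\big\| .
\]
With $\xi\sim{\cal N}(0,\JJ)$ put
\[
T=\ln\frac nN,\qquad \kappa=\ln\ln n,\qquad \Psi(u)=\Pb(\|\xi\|>u).
\]
Define $u_n$ by $T\kappa\Psi(u_n)=1$, so that $u_n^2\sim2\kappa$, and set
\[
\Lambda_n=u_n(D_n-u_n).
\]
Let $\Lambda$ have the Gumbel law $\Pb(\Lambda\le x)=\exp(-e^{-x})$.

For the MLE-process $\Lambda_n\Rightarrow\Lambda$, as one expects from the
theorem of Darling and Erd\H{o}s \cite{DE} and its vector form \cite{Ho}. We
show that the best possible limit is $\Lambda+\ln H$ with a constant $H<1$
(Theorems 1 and 2). Theorem 3 gives a recurrent correction which improves on
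the MLE-process for all these losses at once. Theorems 4 and 5 concern the
value of $H$. The corrections have size $(k\ln\ln n)^{-1/2}$, so they do not
change the limit law at a fixed time. They make a large error somewhat more
likely at each moment, but they make large errors occur together, and the
second effect is the stronger one.

The closest earlier results are of two kinds. Hjort and Fenstad \cite{HF}
compare sequences of estimators by their last large error and find the MLE
optimal; see also \cite{GH}. That comparison is among asymptotically linear
sequences and does not distinguish those with the same linear term. Lower
bounds valid for all sequences are due to Farrell \cite{Fa} for exponential
families and to Duchi and Haque \cite{DH} for general models. They show that
the factor $\sqrt{\ln\ln k}$ is unavoidable, and so concern the leading term.
Here the optimal $D_n$ is determined to within $o((\ln\ln n)^{-1/2})$, which
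gives its limit law. The main tool is the double-sum method of Pickands
\cite{Pi}, which we extend to a Gaussian sequence perturbed by an arbitrary
adapted one. The constant $H$ is a controlled version of Pickands' constant.

\section{Main result}

For a random quantity, $O(a)$ means that its $L^p$ norm is at most $C_pa$ for
every $p<\infty$, uniformly in $\vt$ and in all indices. The positive constants
$c,C$ may change from line to line. We assume the following moment form of the
conditions of \cite{KM}.

{\it Conditions} ${\cal R}$.
\begin{enumerate}
\item {\it $\Theta$ is compact and convex with non-empty interior. The
  functions $g>0$ and $S(\cdot,x)$ are of class ${\cal C}^3$, and
  $\sup_{a\in\Theta}|\partial^i\ell_j(a)|=O(1)$ for $i=1,2,3$.}
\item {\it At the true value, the sums of $\dot\ell_j\dot\ell_j^{\top}-\II$ and
  of $\ddot\ell_j+\II$ over any $b$ consecutive indices are $O(\sqrt b)$.}
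\item {\it $\II(\cdot)$ is Lipschitz and positive definite on $\Theta$.}
\item {\it The preliminary estimators take values in $\Theta$, and
  $\bar\vt_k-\vt=O(k^{-1/2})$.}
\end{enumerate}
Since $\int g'=0$, the score $\Delta_k=\sum_{j\le k}\dot\ell_j(\vt)$ is a
martingale for ${\cal F}_k=\sigma(X^k)$.

We now define $H$. Let $M_s$ be a Wiener process in $\RR^d$ with covariance
$2s\JJ$. A {\it control} consists of a step $\eta>0$, a horizon $L=q\eta$ and
bounded Borel functions $\gamma_i=f_i(M_\eta,\ldots,M_{i\eta})\in\RR^d$,
$0\le i<q$. Put $\gamma(s)=\gamma_i$ on $[i\eta,(i+1)\eta)$ and
$\gamma(L)=\gamma_{q-1}$. Set
\begin{equation}\label{H}
J(\gamma)=\Ex\int\sup_{0\le s\le L}e^{\,s-L+\la\omega,M_L-\gamma(s)\ra}\,
\mu({\rm d}\omega),\qquad H=\inf\frac{J(\gamma)}L ,
\end{equation}
the infimum being taken over all controls.

The infimum does not decrease if the $\gamma_i$ may be unbounded and adapted to
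a larger filtration, provided that each increment $M_{(i+1)\eta}-M_{i\eta}$ is
independent of its past. Indeed, the joint law can then be realized by
functions of $M_\eta,\ldots,M_{i\eta}$ and of independent uniform variables,
and these can be fixed by Fubini's theorem. Next replace $\gamma_i$ by
$\gamma_i\1\{|\gamma_i|\le R\}$ and use dominated convergence as $R\to\infty$.
By approximation almost everywhere, the infimum also does not increase if the
$f_i$ are required to be bounded and Lipschitz.

To see that $H>0$, put
\[
h_s(\omega)=\sup_{t\le s}\big(t-\la\omega,\gamma(t)\ra\big),\qquad
Y_s(\omega)=h_s(\omega)-s+\la\omega,M_s\ra .
\]
Then $J(\gamma)=\Ex\int e^{Y_L}{\rm d}\mu$ and
\begin{equation}\label{Y}
Y_s(\omega)\ge\la\omega,M_s-\gamma(s)\ra .
\end{equation}
The function $\phi(y)=(e^y-1-y)\1\{y\ge0\}$ is convex, nondecreasing and
${\cal C}^1$. It satisfies $\phi''-\phi'=\1\{y\ge0\}$ for $y\ne0$ and
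$e^y\ge\phi(y)+\1\{y\ge0\}$. The process $Y(\omega)$ spends zero time at $0$.
Hence It\^o's formula gives
\begin{equation}\label{ito}
J(\gamma)\ge\Ex\int\Big[\1\{Y_L\ge0\}+\int_0^L\1\{Y_s\ge0\}\,{\rm d}s+R_L\Big]
{\rm d}\mu ,
\end{equation}
where $R_s=\int_0^s\phi'(Y)\,{\rm d}h^{\rm c}
+\sum_{0<t\le s}(\phi(Y_t)-\phi(Y_{t-}))$ is nondecreasing. By \eqref{Y},
$H\ge\inf_z\mu\{\omega:\la\omega,z\ra\ge0\}>0$.

\subsection{Gaussian approximations}

Let $U(v)$ be the stationary Ornstein--Uhlenbeck process in $\RR^d$ with
covariance $e^{-|v|/2}\JJ$. For fixed $\eta>0$ put
\[
k_j=\lceil Ne^{j\eta/\kappa}\rceil,\qquad r=e^{-\eta/2\kappa},\qquad
A=\II(\bar\vt_N)^{1/2}.
\]
By reversibility, the sequence $U(\ln N+j\eta/\kappa)$ has the form
\begin{equation}\label{AR}
U_j=\sqrt{1-r^2}\,\sum_{l>j}r^{\,l-j-1}G_l ,
\end{equation}
with independent $G_l\sim{\cal N}(0,\JJ)$. The probability space is enlarged
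when necessary.

\begin{lemma}
Under $\Pb_\vt$ one can construct $U$ so that, with probability tending to one
uniformly in $\vt$,
\[
\max_{N\le k\le n}\big|\sqrt k\,\II^{1/2}(\vt-\vt_k^\star)-U(\ln k)\big|
\le n^{-c}.
\]
\end{lemma}

{\bf Proof.} Suppose $a\in\Theta$ and $a-\vt=O(\epsilon)$, where
$\epsilon\ge k^{-1/2}$. Taylor's formula gives
$\sum_{j\le k}\dot\ell_j(a)=\Delta_k-k\II(a-\vt)+O(k\epsilon^2)$. So
\eqref{step} maps $a$ to
\begin{equation}\label{exp}
\vt+k^{-1}\II^{-1}\Delta_k+O(\epsilon^2).
\end{equation}
After $m$ steps the remainder is
$O(N^{-2^{m-1}}+k^{-1})=O(n^{-c}k^{-1/2})$. As all moments are available, the
maximum over $k\le n$ only changes $c$. It remains to approximate $\Delta_k$.

Take integers $0=t_0<t_1<\ldots$ which include all $k_j$ and satisfy
$b_i=t_i-t_{i-1}\in[\sqrt N,3\sqrt N]$. Call a martingale difference sequence
$(\zeta_i,{\cal F}_{t_i})$ {\it nearly normal} if $\zeta_i=O(1)$ and the
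expected Kantorovich distance from ${\cal L}(\zeta_i\,|\,{\cal F}_{t_{i-1}})$
to ${\cal N}(0,\JJ)$ is at most $Cn^{-c}$.

For such a sequence we couple the conditional laws successively, as in
\cite{BP}. Realize measurable optimal couplings with the help of independent
uniform variables, and add the first $i$ of these variables to
${\cal F}_{t_i}$. We obtain adapted vectors $G_i'\sim{\cal N}(0,\JJ)$, each
independent of the past, and the $\zeta_i-G_i'$ are martingale differences.
Interpolation between $L^1$ and $L^4$ gives
\begin{equation}\label{coup}
\Ex|\zeta_i-G_i'|^2\le Cn^{-c}.
\end{equation}

The sequence $\zeta_i=(b_i\II)^{-1/2}(\Delta_{t_i}-\Delta_{t_{i-1}})$ is nearly
normal. Indeed, $\zeta_i=O(1)$ by Burkholder's inequality. Cut a block of
length $b$ into pieces of length of order $\sqrt b$, and replace their
contributions one by one with Gaussian vectors (Lindeberg's method). By
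Condition 2, the expected error in the conditional covariance of one piece is
at most $Cb^{-3/4}$. Its third moment has the same bound. So for test functions
with second and third derivatives bounded by one, the conditional error is
bounded by a single random variable with mean at most $Cb^{-1/4}$. Smoothing a
Lipschitz function at scale $b^{-1/12}$ bounds the expected Kantorovich
distance by $Cb^{-1/12}$.

Let $W$ be a standard Wiener process with
$W_{t_i}-W_{t_{i-1}}=\sqrt{b_i}\,G_i'$. By \eqref{coup} and Doob's inequality on
dyadic ranges,
\[
\Ex_\vt\max_{N\le t_i\le n}t_i^{-1}
\big|\II^{-1/2}\Delta_{t_i}-W_{t_i}\big|^2\le Cn^{-c}\ln n .
\]
Inside a block both processes change by $O(N^{1/4})$. Take
$U(v)=-e^{-v/2}W(e^v)$. \qed

For the lower bound we need a coupling adapted to the observations alone,
without knowledge of $\vt$. Let $p$ be a smooth density supported in a ball
inside $\Theta$, such that $\nabla\ln p$ has all moments under $p$; the usual
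bump function will do. Let $\Pb=\int\Pb_\vt\,p(\vt)\,{\rm d}\vt$ denote the
joint law of $\vt$ and the observations, and put
$\vt_k^B=\Ex(\vt\,|\,{\cal F}_k)$.

\begin{lemma}
Under $\Pb$ there are a filtration ${\cal H}_j\supset{\cal F}_{k_j}$ and
${\cal H}_j$-measurable vectors $G_j\sim{\cal N}(0,\JJ)$, independent of
${\cal H}_{j-1}$, such that the sequence \eqref{AR} satisfies
\[
\Pb\Big(\max_{k_j\le n}\big|\sqrt{k_j}\,A(\vt-\vt^B_{k_j})-U_j\big|>n^{-c}\Big)
\longrightarrow0 .
\]
\end{lemma}

{\bf Proof.} Let $\hat\vt_k$ be the result of one step \eqref{step} from
$\bar\vt_k$. By \eqref{exp},
\[
\hat\vt_k-\vt=k^{-1}\II(\bar\vt_k)^{-1}\big(\Delta_k+\nabla\ln p(\vt)\big)
+O(k^{-1}).
\]
Integration by parts in $\vt$ gives
$\Ex(\Delta_k+\nabla\ln p(\vt)\,|\,{\cal F}_k)=0$. Therefore
$\hat\vt_k-\vt_k^B=O(k^{-1})$, and
$\vt_k^B=\vt+k^{-1}\II^{-1}\Delta_k+O(k^{-1})$.

For $t_{i-1}\ge N$ put $v_i^2=t_{i-1}^{-1}-t_i^{-1}$. The last expansion yields
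\[
\zeta_i^B:=v_i^{-1}A\big(\vt^B_{t_i}-\vt^B_{t_{i-1}}\big)=\zeta_i+O(N^{-1/4}).
\]
The $\zeta_i^B$ are martingale differences for ${\cal F}_{t_i}$ under $\Pb$. The
law of $\zeta_i$ given ${\cal F}_{t_{i-1}}$ is a mixture over $\vt$ of the laws
considered in Lemma 1. Since the Kantorovich distance is convex, $(\zeta_i^B)$
is nearly normal. Let $G_i'$ now be the vectors coupled with $\zeta_i^B$. As
$\vt^B_k\to\vt$ in $L^2$, orthogonality and \eqref{coup} give
\[
k_j\,\Ex\Big|A(\vt-\vt^B_{k_j})-\sum_{t_i>k_j}v_iG_i'\Big|^2\le Cn^{-c}.
\]
Let $G_l$ be the standardized sum of the $v_iG_i'$ over $k_{l-1}<t_i\le k_l$,
and let ${\cal H}_l$ be the enlarged $\sigma$-field at time $k_l$. The
coefficient of $G_l$ in $\sqrt{k_j}\sum_{t_i>k_j}v_iG_i'$ is
$(k_j/k_{l-1}-k_j/k_l)^{1/2}$. It equals the coefficient in \eqref{AR} up to a
relative error $C\kappa/N$. There are at most $C\ln^2n$ indices $j$, so
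Chebyshev's inequality completes the proof. \qed

\begin{lemma}
Let $q$ be fixed and $u\to\infty$. Uniformly on bounded sets of $x_i\in\RR^d$
and $y_i\in\RR$,
\[
\frac1{\Psi(u)}\,\Pb\Big(\exists\, i<q:\ \Big\|\xi+\frac{x_i}u\Big\|>
u+\frac{y_i}u\Big)\longrightarrow
\int\max_{i<q}e^{\la\omega,x_i\ra-y_i}\,\mu({\rm d}\omega).
\]
For large $u$ and all $x_i,y_i$, the left side is at most
$C\exp(2\max_i(|x_i|+|y_i|))$.
\end{lemma}

{\bf Proof.} For the sphere write $\xi=\rho\omega$ in polar coordinates. If
$\rho\ge u/2$, then $|\rho\omega+x/u|=\rho+\la\omega,x\ra/u+O(u^{-3})$.
Moreover $\Pb(\rho>u+y/u)\sim e^{-y}\Psi(u)$, which gives the limit.

For finite $\Omega$ the event is the union over $\omega$ of the half-spaces
$\la\omega,\xi\ra>u-\max_i(\la\omega,x_i\ra-y_i)/u$. Their pairwise
intersections have probability $o(\Psi(u))$, and the limit follows from the
asymptotics of the normal tail.

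The last claim holds because the hazard rates of the normal and $\chi_d$ laws
are at most $2u$ on $(-\infty,u]$. \qed

From now on $x$ is fixed and $u=u_n+x/u_n$. By Lemma 3,
\begin{equation}\label{u}
u^2\sim2\kappa,\qquad T\kappa\Psi(u)\longrightarrow e^{-x}.
\end{equation}
We use only these two properties of $u$. They are preserved if $u$ is changed
by $o(1/u)$, so errors of that size can be ignored.

\subsection{Case of an arbitrary estimator-process}

\begin{theorem}
Let Conditions ${\cal R}$ hold. For every sequence of estimator-processes, every
ball $\mathbb B\subset\Theta$ and every bounded nondecreasing function $w$,
\begin{equation}\label{LB}
\liminf_{n\to\infty}\ \sup_{\vt\in\mathbb B}\Ex_\vt\,w(\Lambda_n)\ \ge\
\Ex\,w(\Lambda+\ln H).
\end{equation}
\end{theorem}

{\bf Proof.} Take $p$ supported in $\mathbb B$. It is enough to show that
$\limsup\Pb(D_n\le u)\le\exp(-He^{-x})$ for each $x$. Then \eqref{LB} follows
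from Fatou's lemma applied to the level sets of $w$.

The vectors $z_j=u\sqrt{k_j}\,A(\vt^B_{k_j}-\vt_{k_j})$ are
${\cal H}_j$-measurable. Say that there is an {\it exit} at $j$ if
$\|U_j+z_j/u\|>u$. We have $A-\II^{1/2}=O(N^{-1/2})$, and
$\sqrt k\,|\vt-\vt_k|\le Cu$ on $\{D_n\le u\}$. So by Lemma 2 it suffices to
prove that, for arbitrary adapted $z_j$,
\begin{equation}\label{G}
\limsup_{n\to\infty}\Pb(\mbox{no exit at any $j$ with $k_j\le n$})
\le\exp(-e^{-\eta}He^{-x}),
\end{equation}
and then to let $\eta\to0$. The estimates below are uniform in $(z_j)$.

{\it Step 1: one window.} Fix a large integer $q$, and put $L=q\eta$ and
$K=\sqrt q$. Consider a window of $q$ consecutive indices, labelled
$0,\ldots,q-1$. Let $\sigma$ be the first of them with $|z_i|>K$, and let
$\sigma=q$ if there is none. Define
\[
z_i'=z_i\ \ (i<\sigma),\qquad z_\sigma'=K\frac{z_\sigma}{|z_\sigma|},\qquad
z_i'=0\ \ (i>\sigma),
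\]
and the events
\[
E=\{\exists\,i<q:\|U_i+z_i'/u\|>u\},\qquad
B=\{\exists\,i:\ \sigma\le i<q,\ \|U_i\|>u\}.
\]
On $E\setminus B$ there is an exit in the window. For $i<\sigma$ this is clear,
and for $i=\sigma$ it follows from convexity.

Put $M_{i\eta}=\sqrt{2\eta}\,(G_1+\ldots+G_i)$ and $\gamma_i=M_{i\eta}-z_i'$. By
\eqref{AR} and \eqref{u}, the inequality $\|U_i+z_i'/u\|>u$ can be written as
$\|U_q+x_i/u\|>u+y_i/u$, where
\begin{equation}\label{xy}
x_i=M_L-\gamma_i+o(1)\Big(1+\sum_{l=1}^q|G_l|\Big),\qquad y_i=L-i\eta+o(1).
\end{equation}
The $x_i$ are ${\cal H}_q$-measurable, and $U_q\sim{\cal N}(0,\JJ)$ is
independent of ${\cal H}_q$. Lemma 3, dominated convergence and the remark
after \eqref{H} give
\begin{equation}\label{win}
\Pb(E)=\big(e^{-\eta}J(\gamma)+o(1)\big)\Psi(u)
\ge\big(e^{-\eta}HL+o(1)\big)\Psi(u).
\end{equation}

Each $U_i$ is independent of ${\cal H}_i$, so
$\Pb(B)\le q\Psi(u)\Pb(\sigma<q)$. On the other hand,
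$\int e^{\la\omega,z\ra}\mu({\rm d}\omega)\ge ce^{cK}$ for $|z|=K$. Lemma 3
applied at the index $\sigma$ therefore gives
$\Pb(E)\ge ce^{cK}\Psi(u)\Pb(\sigma<q)$ for large $n$. Hence
\begin{equation}\label{EB}
\Pb(E\setminus B)\ge(1-Cqe^{-cK})\,\Pb(E).
\end{equation}
Note also that $E$ is contained in the event
$\{\max_{i<q}\|U_i\|>a\}$, where $a=u-K/u$. This event does not depend on the
estimator.

{\it Step 2: one group.} The pair $(U_0,U_l)$ is exchangeable, and
$U_l=r^lU_0+\sqrt{1-r^{2l}}\,\xi$ with $\xi$ independent of $U_0$. If
$\|U_l\|\ge\|U_0\|>a$, then $\sqrt{1-r^{2l}}\,\|\xi\|>(1-r^l)a$. Thus
\[
\Pb(\|U_0\|>a,\|U_l\|>a)\le2\Psi(a)\,\Psi\Big(a\sqrt{\tfrac{1-r^l}{1+r^l}}\Big)
\le Ce^{2K}\Psi(u)\,e^{-c\min(l\eta,\kappa)} .
\]
Fill a group of $[\kappa^3]$ consecutive indices with windows separated by gaps
of $\lceil q^{3/4}\rceil$ indices. For a given window, the sum of
$\Pb(E\cap E')$ over the later windows of the group is at most
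\[
Cqe^{2\sqrt q}\,\Psi(u)\Big(\sum_{l\ge q^{3/4}}e^{-cl\eta}
+\kappa^3e^{-c\kappa}\Big).
\]
After division by $\Psi(u)$ this tends to zero when $n\to\infty$ and then
$q\to\infty$. Apply Bonferroni's inequality to the events $E\setminus B$ and use
\eqref{win} and \eqref{EB}. For every $\epsilon>0$ and all large $n$,
\begin{equation}\label{grp}
\Pb(\mbox{exit in the group})\ge(e^{-\eta}H-\epsilon)\,\eta\kappa^3\Psi(u).
\end{equation}
Conditioning on ${\cal H}_j$, where $j$ is the first index of the group,
preserves all the assumptions. So \eqref{grp} holds conditionally as well.

{\it Step 3: all groups.} Separate the groups by pauses of $[\kappa^2]$
indices. Their number is equivalent to $T/(\eta\kappa^2)$. For $j$ in a group,
let $j^*$ be the first index of the next group and put
$U_j^0=U_j-r^{\,j^*-j}U_{j^*}$. This vector is ${\cal H}_{j^*}$-measurable. We
have $|U_j-U_j^0|\le u^{-2}$ throughout the group unless $|U_{j^*}|>\kappa$. The
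latter event is independent of ${\cal H}_{j^*}$ and has probability $o(1/T)$.

Let $F$ be the event that $\|U_j^0+z_j/u\|>u+u^{-2}$ for some $j$ in the group.
It is determined by the start of the next group. By \eqref{grp} at the level
$u+2u^{-2}$, its conditional probability at the start of its own group is at
least $(e^{-\eta}H-2\epsilon)\eta\kappa^3\Psi(u)$. By \eqref{u}, the
probability that no event $F$ occurs is therefore at most
$\exp(-(e^{-\eta}H-2\epsilon)e^{-x})+o(1)$. Outside one event of probability
$o(1)$, every $F$ implies an exit. This proves \eqref{G}. \qed

We call an estimator-process {\it efficient as a process} if
$\sup_{\vt\in\mathbb B}\Ex_\vt w(\Lambda_n)$ converges to the right side of
\eqref{LB} for all $\mathbb B$ and $w$.

\subsection{Case of the MLE-process and its corrections}

A control with bounded Lipschitz functions $f_i$ defines an additional step as
follows. Let $j$ be a multiple of $q$, and put
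\[
\hat M_i=\sqrt{2\kappa k_j}\;A\big(\vt^\star_{k_{j+i}}-\vt^\star_{k_j}\big).
\]
For $0\le i<q$ and $k_{j+i}\le k<k_{j+i+1}$ set
\begin{equation}\label{corr}
\vt_k^\circ=\vt^\star_{k_j}+\frac{1}{\sqrt{2\kappa k_j}}\,
A^{-1}f_i(\hat M_1,\ldots,\hat M_i).
\end{equation}

\begin{theorem}
Let Conditions ${\cal R}$ hold.

{\rm(i)} For the multi-step MLE-process, $\Lambda_n\Rightarrow\Lambda$
uniformly in $\vt$.

{\rm(ii)} For a suitable sequence of controls, the estimator-process
\eqref{corr} is efficient as a process.
\end{theorem}

{\bf Proof.} We begin with a general remark. Consider a process whose value at
time $v$ is determined by $U$ on $[v-1,v+1]$. Suppose that on every unit
interval it exceeds $u$ with probability at most $(\beta+o(1))\kappa\Psi(u)$.
Then
\begin{equation}\label{mix}
\liminf_{n\to\infty}\Pb(\mbox{it does not exceed $u$ on }[\ln N,\ln n])
\ge\exp(-\beta e^{-x}).
\end{equation}
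Indeed, cut the interval into $R$ equal parts and remove a piece of length
$\sqrt T$ from the end of each. By \eqref{u} the removed pieces contribute
$o(1)$. The remaining parts are asymptotically independent, since $U$ is
strongly mixing. This gives the lower bound $(1-\beta e^{-x}/R)^R$, and we let
$R\to\infty$.

(i) By Lemma 1 we may replace the normalized errors with $U$. We use two
classical facts. The first is
\[
\Pb\big(\max_{0\le v\le1}\|U(v)\|>u\big)\le\big(\tfrac12+o(1)\big)u^2\Psi(u).
\]
For the sphere see \cite{DL}; for finite $\Omega$ it follows from \cite{Pi} and
a union bound. So \eqref{mix} holds with $\beta=1$. The second fact is that
Pickands' constant of index one equals one \cite[Ch.~12]{LLR}: for a unit
vector $\omega$,
\[
\lim_{\eta\to0}\lim_{q\to\infty}\frac1{q\eta}\,
\Ex\max_{1\le i\le q}e^{\la\omega,M_{i\eta}\ra-i\eta}=1 .
\]
When $z_j=0$, this expectation is the quantity $e^{-\eta}J(\gamma)$ in
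\eqref{win}. So the proof of \eqref{G} gives the matching upper bound
$\exp(-e^{-x})$.

(ii) Fix the control and a window, and label the indices of the window from
$0$. By Lemma 1 and the Lipschitz property, with errors $n^{-c}$ uniformly over
the windows, we may replace $\hat M_i$ by
\[
M_i'=\sqrt{2\kappa}\,(U_0-r^iU_i)=M_{i\eta}+o(1)\sum_{l=1}^q|G_l|
\]
and bound the normalized error during step $i$ by
\[
r^{-i-1}\big\|U_0-f_i(M_1',\ldots,M_i')/\sqrt{2\kappa}\,\big\| .
\]
Substitute $U_0=r^qU_q+M_q'/\sqrt{2\kappa}$. The last expression exceeds $u$
exactly when $\|U_q+x_i/u\|>u+y_i/u$, where $x_i$ is as in \eqref{xy} and
$y_i=L-(i+1)\eta+o(1)$. By Lemma 3 and dominated convergence, this happens for
some $i<q$ with probability $(J(\gamma)+o(1))\Psi(u)$.

A unit interval of logarithmic time meets at most $\kappa/L+2$ windows. So
\eqref{mix} gives
\[
\liminf_{n\to\infty}\inf_\vt\Pb_\vt(\Lambda_n\le x)
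\ge\exp\big(-e^{-x}J(\gamma)/L\big).
\]
Take controls with $J(\gamma)/L\to H$, and pass from one to the next slowly
enough as $n$ grows. The bound then holds with $H$ for every rational $x$, and
by monotonicity for all $x$. Together with Theorem 1 this proves (ii). \qed

The next correction is explicit and does not depend on $\Omega$. Put
$\tilde\vt_N=\vt_N^\star$ and
\begin{equation}\label{rec}
\tilde\vt_k=\tilde\vt_{k-1}+\frac{\ln\ln n}{k}
\big(\vt_k^\star-\tilde\vt_{k-1}\big),\qquad N<k\le n .
\end{equation}
With a constant in place of $\ln\ln n$, averaging of this type is used in
stochastic gradient descent \cite{SZ}.

\begin{theorem}
Let Conditions ${\cal R}$ hold. For the estimator-process \eqref{rec} and all
$x$,
\[
\liminf_{n\to\infty}\inf_\vt\Pb_\vt(\Lambda_n\le x)\ge
\exp\Big(-\sqrt{\frac e{2\pi}}\;e^{-x}\Big).
\]
Hence $H\le\sqrt{e/2\pi}<0.658$, and the multi-step MLE-process is not
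efficient as a process.
\end{theorem}

{\bf Proof.} Let
\[
V(v)=\kappa\int_0^\infty e^{-(\kappa-1/2)s}\,U(v-s)\,{\rm d}s,
\qquad\mbox{so that}\qquad V'=\kappa U-(\kappa-\tfrac12)V .
\]
The coordinates of $V$ are i.i.d.\ stationary Gaussian processes. In each
coordinate ${\rm Cov}(V,U)=1$ and ${\rm Cov}(V,V')=0$. It follows that
\begin{equation}\label{var}
{\rm Var}\,V=\frac{2\kappa}{2\kappa-1},\qquad {\rm Var}\,V'=\frac\kappa2 .
\end{equation}

The function $y(t)=V(\ln t)/\sqrt t$ solves
$y'=(\kappa/t)(U(\ln t)/\sqrt t-y)$. Integrate this over $[k-1,k]$ and compare
with \eqref{rec}. By Lemma 1, with probability tending to one the differences
$e_k=|\sqrt k\,\II^{1/2}(\vt-\tilde\vt_k)-V(\ln k)|$ satisfy
\[
e_k\le\Big(1-\frac{\kappa-1}k\Big)e_{k-1}+\frac\kappa k\,n^{-c},
\qquad N<k\le n .
\]
Thus $e_k\le2n^{-c}+Ce_N/\ln n$ for $k\ge3N$, which is $o(1/u)$ in probability.
For $k\le3N$ the estimator $\tilde\vt_k$ is a convex combination of the
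$\vt_j^\star$, $N\le j\le 3N$, so its maximal normalized error there is bounded
in probability. We may therefore replace the normalized errors with $V$.

We may also truncate the integral defining $V$ at $s=1$. This subtracts
$e^{1/2-\kappa}V(v-1)$, which is uniformly $o(1/u)$ in probability. It changes
the variances \eqref{var} by a relative amount $Ce^{-\kappa}$ at most. By
\eqref{u} and \eqref{var},
\[
\Pb(\|V(0)\|>u-y/u)\sim e^{\,y+1/2}\,\Psi(u).
\]

Now we use Rice's method. Let $\chi$ increase linearly from $0$ to $1$ on
$[u-\epsilon/u,u]$ and be constant on either side. The gradient of $\|\cdot\|$
is a unit vector almost everywhere, and $V'(v)$ is independent of $V(v)$. Hence
\begin{align*}
\Pb\big(\max_{0\le v\le1}\|V(v)\|>u\big)
&\le\Ex\,\chi(\|V(0)\|)+\int_0^1\Ex\Big(\frac{\rm d}{{\rm d}v}
\chi(\|V(v)\|)\Big)_+{\rm d}v\\
&\le C\Psi(u)+\frac u\epsilon\,\sqrt{\frac\kappa{4\pi}}\;
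\Pb\Big(u-\frac\epsilon u<\|V(0)\|\le u\Big)\\
&=\Big(\frac{e^\epsilon-1}\epsilon\sqrt{\frac e{2\pi}}+o(1)\Big)\kappa\Psi(u).
\end{align*}
Apply \eqref{mix} and let $\epsilon\to0$. The last assertions follow from
Theorems 1 and 2(i). \qed

\section{Examples}

The constant $H$ depends neither on the autoregression nor on $\delta$. So the
two examples differ only in the loss.

\subsection{Example 1.}

Let $\Omega$ be the sphere, so that the error is measured in the Fisher norm.
Denote the constant by $H_d$.

\begin{theorem}
$\ \frac12<H_2\le H_3\le\ldots\le\sqrt{e/2\pi}$.
\end{theorem}

{\bf Proof.} The uniform law on the sphere in $\RR^{d+1}$ is a mixture of the
uniform laws on its great subspheres. For each subsphere the cost is at least
$H_dL$, because the remaining coordinate of $M$ only enlarges the filtration.
So $H_{d+1}\ge H_d$. The upper bound is Theorem 3.

By \eqref{Y}, $Y_s(\omega)+Y_s(-\omega)\ge0$, and \eqref{ito} gives
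$J(\gamma)\ge(L+1)/2$. Suppose that $J(\gamma)/L\to1/2$ along a sequence of
controls. Then $L\to\infty$. Let $s$ be uniform on $[1,L-1]$ and let
$\omega\sim\mu$, with $s$, $\omega$ and $M$ independent. The surplus in
\eqref{ito} must be $o(L)$. So for each fixed $t\in(0,1]$,
\begin{equation}\label{null}
\Pb\big(Y_{s+t}(\omega)\ge0,\ Y_{s+t}(-\omega)\ge0\big)\to0,\qquad
\Ex\big(R_{s+1}(\omega)-R_s(\omega)\big)\to0 .
\end{equation}
The argument for \eqref{ito}, applied to $Y-K$, also gives
$\Pb(Y_s(\pm\omega)\ge K)\le Ce^{-K}$.

Since $h$ is nondecreasing, both inequalities in the first event of
\eqref{null} hold as soon as
\[
t-Y_s(\omega)\le\la\omega,M_{s+t}-M_s\ra\le Y_s(-\omega)-t .
\]
Suppose $Y_s(\pm\omega)\le K$ and $Y_s(\omega)+Y_s(-\omega)\ge3t$. Then this
interval lies in $[-K,K]$ and has length at least $t$, so its conditional
probability is at least $c(t,K)>0$. As $t$ and $K$ are arbitrary,
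$Y_s(\omega)+Y_s(-\omega)\to0$ in probability.

Consequently \eqref{Y} becomes an equality in the limit, that is,
$h_s(\omega)=s-\la\omega,\gamma(s)\ra+o_P(1)$. The same holds at $s+1$, whose
law is close to that of $s$ in total variation. Thus
\[
h_{s+1}(\omega)-h_s(\omega)=1-\la\omega,\gamma(s+1)-\gamma(s)\ra+o_P(1).
\]
For $d\ge2$ the projections of $\mu$ have no atoms, so
$\sup_z\mu\{|1-\la\omega,z\ra|\le\epsilon\}\to0$ as $\epsilon\to0$. Therefore
\[
\lim_{\epsilon\to0}\ \limsup\
\Pb\big(h_{s+1}(\omega)-h_s(\omega)\le\epsilon\big)=0 .
\]

Finally, $\Pb(Y_{s-1}(\omega)\ge0)\ge1/2$. Independently of this event,
$\la\omega,M_t-M_{s-1}\ra\ge3$ for all $t\in[s,s+1]$ with a fixed positive
probability. When both occur, $Y(\omega)\ge1$ on $[s,s+1]$, and then
$R_{s+1}-R_s\ge(e-1)(h_{s+1}-h_s)$. This contradicts \eqref{null}. \qed

\subsection{Example 2.}

Let $\Omega=\{\omega_0,\ldots,\omega_d\}$ be the vertices of a regular simplex,
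so that $\la\omega_j,\omega_l\ra=-1/d$ for $j\ne l$. The loss is then the
largest underestimation among $d+1$ standardized, equally correlated contrasts
which sum to zero. Here the control problem can be solved. Its solution is the
Atlas model \cite{BFK}, in which all the drift is given to the lowest
coordinate. The same strategy appears in \cite{TT} for a different problem.

\begin{theorem}
For the regular simplex, $H=\big(\frac d{d+1}\big)^d$.
\end{theorem}

{\bf Proof.} Fix $\eta$ and $q$. For a control define $y_i\in\RR^{d+1}$ by
\[
y_{i,j}=\max_{l\le i}\big(l\eta-\la\omega_j,\gamma_l\ra\big)-i\eta
+\la\omega_j,M_{i\eta}\ra .
\]
Then $J(\gamma)=e^\eta(d+1)^{-1}\Ex\sum_je^{y_{q-1,j}}$, and
\[
y_{i,j}\ge y_{i-1,j}-\eta+\la\omega_j,M_{i\eta}-M_{(i-1)\eta}\ra,\qquad
\sum_jy_{i,j}\ge0 .
\]
Let us minimize over all adapted sequences satisfying these constraints. The
noise coordinates are exchangeable. By backward induction, the value functions
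are convex, symmetric and nondecreasing. So it is optimal to take $y_0=0$ and,
at each step, to raise the lowest coordinates to a common level until the sum
is zero. Indeed, any admissible vector can be lowered to an admissible one with
zero sum, and that vector majorizes the one just described.

These vectors have zero sum, so $y_{i,j}=\la\omega_j,z_i\ra$ for some
$z_i\in\RR^d$. They are realized by the control $\gamma_i=M_{i\eta}-z_i$. Put
$\Phi(z)=-d\min_j\la\omega_j,z\ra$. Since
$1+d\la\omega_j,\omega_l\ra=(d+1)\1\{j=l\}$, the optimal rule reads
\[
z_0=0,\qquad z_i\in z_{i-1}+M_{i\eta}-M_{(i-1)\eta}-\eta\,\partial\Phi(z_i).
\]
In particular $|\gamma_i|\le dL$. This is the implicit Euler scheme for
\[
{\rm d}Z_s=-\nabla\Phi(Z_s)\,{\rm d}s+{\rm d}M_s,\qquad Z_0=0 .
\]
As $\partial\Phi$ is bounded and monotone,
\[
\max_i|z_i-Z_{i\eta}|^2\le
CL\Big(\eta+\sup_{s,t\le L,\ |s-t|\le\eta}|M_s-M_t|\Big).
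\]
A control remains a control on any refinement of its grid. Letting $\eta\to0$,
we see that the infimum of $J$ for the horizon $L$ is $J^*(L)=\Ex F(Z_L)$, where
$F(z)=(d+1)^{-1}\sum_je^{\la\omega_j,z\ra}$.

The same identity for $\la\omega_j,\omega_l\ra$ shows that the generator of $Z$
maps $F$ to $e^{-\Phi/d}$ almost everywhere. The diffusion $Z$ is ergodic with
invariant density proportional to $e^{-\Phi}$. Since $\Phi$ is homogeneous of
degree one, as $L\to\infty$
\[
\frac{J^*(L)}L=\frac1L+\frac1L\int_0^L\Ex\,e^{-\Phi(Z_s)/d}\,{\rm d}s
\longrightarrow
\frac{\int e^{-(1+1/d)\Phi}\,{\rm d}z}{\int e^{-\Phi}\,{\rm d}z}
=\Big(1+\frac1d\Big)^{-d}.
\]
Finally, restart a control from $M_{jL}$ at each time $jL$ and bound the
supremum in \eqref{H} by a sum. This gives $J^*(kL)\le kJ^*(L)$. So the limit
above equals $\inf_LJ^*(L)/L=H$. \qed

\section{Discussion}

Choose a band in the Fisher norm which the MLE-process leaves with limiting
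probability $0.05$. By Theorem 3 the process \eqref{rec} leaves the same band
with limiting probability at most $0.034$. By Theorems 1 and 4, no
estimator-process achieves $0.025$ uniformly on a ball. As usual for limits of
Darling--Erd\H{o}s type, one should expect slow convergence, and we make no
claim for moderate $n$.

The correction \eqref{rec} costs nothing at a fixed time. Each coordinate of
$V-U$ has variance $1/(2\kappa-1)$, so
$\sqrt k\,(\tilde\vt_k-\vt_k^\star)\to0$ in probability for $k=[sn]$. For
$\delta>1/2$ it can be run together with the recursion for $\vt_k^\star$ given
in \cite{KM}, and it needs one more vector of memory.

We do not have a closed form for $H_d$. For the Fisher norm, the efficient
process of Theorem 2 is therefore defined only through a minimizing sequence in
\eqref{H}. It would be useful to compute $H_2$ and $\lim_{d\to\infty}H_d$, and
so to learn how far \eqref{rec} is from the bound.

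\end{document}
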